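# Sharp coupling of penalty parameter and mesh size in optimal bilinear control of eddy current equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Yousept's divergence-penalized control problem for the conductivity in the eddy current equations, discretized by piecewise constant controls and continuous piecewise linear states on quasi-uniform tetrahedral meshes of a cube. Let the penalty parameter $\tau$ tend to infinity and the mesh size $h$ to zero. For constant permeability, the discrete global minimizers approach the exact ones for all feasible data if and only if $\tau h^2\to0$. If, in addition, the desired state and control form a feasible pair and the control is piecewise constant with Lipschitz interfaces, the control and state errors are $O(h^{1/2}+\tau h^2)$ and $O(h+\tau h^2)$. For large $\tau$, one explicit example has control error of exact order $\min\{1,\tau h^2\}$ on every sufficiently fine mesh. No coupling of $\tau$ and $h$ works for all continuous permeabilities. On Kuhn meshes with constant permeability, we identify the problem that is solved in the limit.

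**Keywords:** PDE-constrained optimization, eddy current equations, divergence penalization, nodal finite elements, lower error bounds.

**MSC 2020:** 49M25, 65N15, 65N30, 35Q61

## 1 Introduction

In the time-harmonic eddy current model with grad-div regularization, the magnetic vector potential $\mathbf y$ generated by a current $\mathbf j$ solves

$$\begin{cases}\operatorname{\mathbf{curl}}\mu^{-1}\operatorname{\mathbf{curl}}\mathbf y-\hat c\,\nabla\operatorname{div}\mathbf y+\mathrm i\omega\sigma\mathbf y=\mathbf j&\text{in }\Omega\\ \mathbf y\times\mathbf n=0&\text{on }\Gamma=\partial\Omega.\end{cases}\tag{1.1}$$

Here $\omega,\hat c>0$ are fixed, and the permeability $\mu$ lies between two positive constants. Yousept [13] proposed to estimate the conductivity $\sigma$ from the problem

$$\begin{cases}\min\ J(\mathbf y,\sigma):=\frac12\|\mathbf y-\mathbf y_d\|^2+\frac\varkappa2\|\sigma-\sigma_d\|^2\\ \text{s.t. (1.1)},\quad \operatorname{div}\mathbf y=0,\quad 0\leqslant\sigma\leqslant\sigma_{\max}\end{cases}\tag{P}$$

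where $\|\cdot\|$ is the $L^2(\Omega)$-norm and $\varkappa,\sigma_{\max}>0$. The shift $\sigma_d$ is zero in the analysis of [13] and serves there to construct tests with known solutions. To compute a solution, the constraint $\operatorname{div}\mathbf y=0$ is replaced by the penalty $\frac\tau2\|\operatorname{div}\mathbf y\|^2$. The penalized problem is then discretized with piecewise constant controls and continuous piecewise linear states. We call the result $(\mathrm P^\tau_h)$.

Without discretization, the penalty method converges as $\tau\to\infty$ [13, Theorem 4.2]. For fixed $\tau$, the tests in [13, Section 5.1] led to the hypothesis that the control converges with order $1/2$ in $h$ and the state with order $1$. We determine how far these two statements extend to the joint limit $\tau\to\infty$, $h\to0$. Throughout, $\Omega=(-\frac12,\frac12)^3$ is the computational domain of [13], meshes are quasi-uniform, integrals are evaluated exactly, and optimal solutions are global minimizers.

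For constant $\mu$, the method converges for all feasible data **if and only if $\tau h^2\to0$** (Theorem 4.2). If this condition fails, there are trigonometric data for which the exact solution is the insulator $\sigma=0$, but neither the discrete controls nor the discrete states converge to it.

For the class of test problems from which the hypothesis was drawn (Assumption 3.1), we prove

$$\|\sigma_h-\sigma_d\|\leqslant C(h^{1/2}+\tau h^2),\qquad\|\mathbf y_h-\mathbf y_d\|_{\mathbf H^1}\leqslant C(h+\tau h^2)$$

with $C$ independent of $\tau\geqslant1$ (Theorem 3.2). This confirms the hypothesis for that class. The term $\tau h^2$ in the control error cannot be reduced by any choice of quasi-uniform mesh: a single explicit example attains it on all of them (Theorem 4.1).

The theory in [13] allows variable $\mu$, and in that generality no coupling rule works. Given any meshes with $h\to0$ and any parameters $\tau\to\infty$, however slowly increasing, the method fails for some continuous $\mu$ arbitrarily close to $1$ (Theorem 4.3).

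Finally, for constant $\mu$ on Kuhn meshes, we identify the limit when $\tau h^2\to\theta$ (Theorem 5.1). The cost acquires an explicit term containing second derivatives of the state. For $\theta=\infty$, the limit problem no longer involves the target $\mathbf y_d$.

We know of no earlier error analysis of $(\mathrm P^\tau_h)$. Convergence without rates for a related problem with $W^{1,\infty}$-controls is proved in [12]. Fuica, Lepe, and Venegas [8] obtain rates for edge elements and finitely many control parameters, without a divergence constraint. Hintermüller and Hinze [9] adjust a penalty parameter to the mesh size by means of upper error bounds, for pointwise state constraints.

The failure described here resembles locking [3], but it is not caused by a shortage of solenoidal finite element functions. It also occurs on Worsey–Farin meshes, where linear elements form a stable, exactly divergence-free Stokes pair [7]. Its cause is that the Galerkin solution has a divergence of order $h$, which the optimizer reduces by raising the conductivity and thereby damping the field. To bound this divergence from below on an arbitrary mesh, we use fields on which the divergence acts as the Cauchy–Riemann operator (Lemma 4.1). We combine this with local energy estimates [6, 11] and an elementwise approximation bound of the type found in [10]. The multiscale construction of $\mu$ is in the spirit of Babuška and Osborn [2].

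Section 2 fixes the notation. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 treats Kuhn meshes.

## 2 Notation

Vector fields are complex-valued and controls are real-valued. We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, $\|\cdot\|_B$ for the norm of $L^2(B)$, and $\mathbf e_k$ for the unit vectors.

On the cube, the state space $\mathbf V=\mathbf H_0(\mathbf{curl})\cap\mathbf H(\operatorname{div})$ consists of those $\mathbf v\in\mathbf H^1$ whose component $v_k$ vanishes on the four faces parallel to $\mathbf e_k$. Its norm is equivalent to the $\mathbf H^1$-norm, and

$$(\operatorname{\mathbf{curl}}\mathbf u,\operatorname{\mathbf{curl}}\mathbf v)+(\operatorname{div}\mathbf u,\operatorname{div}\mathbf v)=(\nabla\mathbf u,\nabla\mathbf v)\quad\forall\,\mathbf u,\mathbf v\in\mathbf V\tag{2.1}$$

(see [1, Theorem 2.17] and [5]). Put

$$a(\mathbf u,\mathbf v):=(\mu^{-1}\operatorname{\mathbf{curl}}\mathbf u,\operatorname{\mathbf{curl}}\mathbf v)+\hat c(\operatorname{div}\mathbf u,\operatorname{div}\mathbf v),\qquad a_\sigma(\mathbf u,\mathbf v):=a(\mathbf u,\mathbf v)+\mathrm i\omega(\sigma\mathbf u,\mathbf v).$$

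Since $\operatorname{Re}a_\sigma(\mathbf v,\mathbf v)=a(\mathbf v,\mathbf v)$, these forms are coercive uniformly in $\sigma$. Let $\mathcal U_{ad}:=\{\sigma\in L^\infty(\Omega)\mid0\leqslant\sigma\leqslant\sigma_{\max}\}$. The *data* are $\mathbf j,\mathbf y_d\in\mathbf L^2$ and $\sigma_d\in\mathcal U_{ad}$. The state $S(\sigma)\in\mathbf V$ is defined by $a_\sigma(S(\sigma),\mathbf v)=(\mathbf j,\mathbf v)$ for all $\mathbf v\in\mathbf V$, and

$$\mathcal F:=\{(S(\sigma),\sigma)\mid\sigma\in\mathcal U_{ad},\ \operatorname{div}S(\sigma)=0\}.$$

The data are *feasible* if $\mathcal F\neq\varnothing$. Then (P) has a solution by [13, Theorem 3.1], whose proof is unaffected by the shift.

Fix $\rho>0$. A *mesh* is a conforming partition of $\Omega$ into tetrahedra of maximal diameter $h$, each containing a ball of radius $\rho h$. Let $\mathbf V_h\subset\mathbf V$ be the space of continuous piecewise linear fields, and let $\mathcal U_h\subset\mathcal U_{ad}$ be the set of piecewise constant controls. We denote elementwise averaging by $\Pi_h$, nodal interpolation by $I_h$, and the $a$-orthogonal projection onto $\mathbf V_h$ by $R_h$. The Galerkin approximation of $S(\sigma)$ is $S_h(\sigma)\in\mathbf V_h$. After doubling the cost, the discrete problem is

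$$\min_{\sigma\in\mathcal U_h}F_h(\sigma):=\|S_h(\sigma)-\mathbf y_d\|^2+\varkappa\|\sigma-\sigma_d\|^2+\tau\|\operatorname{div}S_h(\sigma)\|^2.\tag{$\mathrm P^\tau_h$}$$

By compactness, it has an optimal solution $(\mathbf y_h,\sigma_h)$, where $\mathbf y_h=S_h(\sigma_h)$.

Define $T:\mathbf L^2\to\mathbf V$ by $a(T\mathbf f,\mathbf v)=(\mathbf f,\mathbf v)$ for all $\mathbf v\in\mathbf V$, and set

$$T_h:=R_hT,\qquad\eta_h:=h+\|T-T_h\|_{\mathbf L^2\to\mathbf V}.$$

Positive constants $c,C$ may depend on $\rho$, the fixed parameters, and the data. They do not depend on the mesh, on $\tau$, or on the control.

**Definition 2.1.** A *scheme* is a sequence of meshes and penalty parameters with $h_n\to0$ and $\tau_n\to\infty$. It *converges* for given feasible data if, for every choice of discrete optimal solutions $(\mathbf y_n,\sigma_n)$, their distance in $\mathbf V\times L^2(\Omega)$ from the solution set of (P) tends to zero. We abbreviate the index $h_n$ to $n$.

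## 3 Convergence and error estimates

**Lemma 3.1.** *We have $\eta_h\to0$ as $h\to0$. For all $\mathbf f\in\mathbf L^2$ and $\mathbf u\in\mathbf V$,*

$$\|(T-T_h)\mathbf f\|\leqslant C\eta_h^2\|\mathbf f\|\tag{3.1}$$

$$|(\operatorname{div}\mathbf u,\operatorname{div}T_h\mathbf f)|\leqslant C(\eta_h\|\mathbf u\|_{\mathbf V}+\|\mathbf u\|)\|\mathbf f\|.\tag{3.2}$$

*If $\operatorname{div}\mathbf f=0$, then $\operatorname{div}T\mathbf f=0$. If $\mu$ is constant, then $\|T\mathbf f\|_{\mathbf H^2}\leqslant C\|\mathbf f\|$ and $\eta_h\leqslant Ch$.*

*Proof.* The operator $T:\mathbf L^2\to\mathbf V$ is compact, and $R_h$ tends pointwise to the identity. Hence $\eta_h\to0$. For $\mathbf E=(T-T_h)\mathbf f$, Galerkin orthogonality gives $\|\mathbf E\|^2=a((T-T_h)\mathbf E,\mathbf E)$, which implies (3.1).

Let $q\in H^1_0(\Omega)$ solve $\hat c(\nabla q,\nabla\varphi)=-(\mathbf f,\nabla\varphi)$ for all $\varphi\in H^1_0(\Omega)$. If also $\Delta\varphi\in L^2(\Omega)$, then $\nabla\varphi\in\mathbf V$ and

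$$\hat c(\operatorname{div}T\mathbf f,\Delta\varphi)=(\mathbf f,\nabla\varphi)=\hat c(q,\Delta\varphi).$$

Thus $\operatorname{div}T\mathbf f=q$, with $\hat c\|\nabla q\|\leqslant\|\mathbf f\|$, and $q=0$ if $\operatorname{div}\mathbf f=0$. Now (3.2) follows from

$$(\operatorname{div}\mathbf u,\operatorname{div}T_h\mathbf f)=(\operatorname{div}\mathbf u,\operatorname{div}(T_h-T)\mathbf f)-(\mathbf u,\nabla q).$$

For constant $\mu$, (2.1) yields $\mu^{-1}(\nabla T\mathbf f,\nabla\mathbf v)=(\mathbf f+(\hat c-\mu^{-1})\nabla q,\mathbf v)$. Each component of $T\mathbf f$ therefore solves a Poisson problem with a homogeneous Dirichlet or Neumann condition on each face. Odd and even reflection give the $\mathbf H^2$-bound, and interpolation gives $\eta_h\leqslant Ch$. □

**Lemma 3.2.** *For every $\sigma\in\mathcal U_{ad}$,*

$$\|S_h(\Pi_h\sigma)-R_hS(\sigma)\|_{\mathbf V}\leqslant C\big(\eta_h^2+h\|\sigma-\Pi_h\sigma\|_{L^3}\big).\tag{3.3}$$

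*In particular, $\|S_h(\Pi_h\sigma)-S(\sigma)\|_{\mathbf V}\leqslant C\eta_h$. If $h_n\to0$ and $\sigma_n\in\mathcal U_{ad}$ converges weakly to $\sigma$ in $L^2(\Omega)$, then $S_n(\sigma_n)\to S(\sigma)$ in $\mathbf V$.*

*Proof.* Put $\mathbf y=S(\sigma)=T(\mathbf j-\mathrm i\omega\sigma\mathbf y)$ and $\tilde\sigma=\Pi_h\sigma$. For $\mathbf v\in\mathbf V_h$,

$$a_{\tilde\sigma}(S_h(\tilde\sigma)-R_h\mathbf y,\mathbf v)=\mathrm i\omega(\tilde\sigma(\mathbf y-R_h\mathbf y),\mathbf v)+\mathrm i\omega\int_\Omega(\sigma-\tilde\sigma)\big(\mathbf y\cdot\overline{\mathbf v}-\Pi_h(\mathbf y\cdot\overline{\mathbf v})\big)\,\mathrm dx.$$

Apply (3.1) to the first term. For the second, use the elementwise Poincaré inequality and $\|\nabla(\mathbf y\cdot\overline{\mathbf v})\|_{L^{3/2}}\leqslant C\|\mathbf y\|_{\mathbf V}\|\mathbf v\|_{\mathbf V}$. Coercivity gives (3.3).

The fields $\mathbf y_n=S_n(\sigma_n)$ are bounded in $\mathbf V$, so every subsequence has a further subsequence with a limit $\mathbf z$ in $\mathbf L^2$. Along it, $\sigma_n\mathbf y_n\rightharpoonup\sigma\mathbf z$ in $\mathbf L^2$. Since $T$ is compact and $\eta_n\to0$,

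$$\mathbf y_n=T_n(\mathbf j-\mathrm i\omega\sigma_n\mathbf y_n)\to T(\mathbf j-\mathrm i\omega\sigma\mathbf z)\quad\text{in }\mathbf V.$$

Thus $\mathbf z=S(\sigma)$, and the whole sequence converges. □

**Theorem 3.1.** *A scheme with $\tau_n\eta_n^2\to0$ converges for all feasible data.*

*Proof.* We adapt the proof of [13, Theorem 4.2]. Let $(\mathbf y^\star,\sigma^\star)$ solve (P). Comparison with $\Pi_n\sigma^\star$ and Lemma 3.2 give

$$J(\mathbf y_n,\sigma_n)+\frac{\tau_n}2\|\operatorname{div}\mathbf y_n\|^2\leqslant J(\mathbf y^\star,\sigma^\star)+o(1)+C\tau_n\eta_n^2.$$

Every subsequence has a further subsequence with $\sigma_n\rightharpoonup\sigma$ and $\mathbf y_n\to\mathbf y=S(\sigma)$ in $\mathbf V$. The inequality shows that $\operatorname{div}\mathbf y=0$. By weak lower semicontinuity, $(\mathbf y,\sigma)$ solves (P) and $J(\mathbf y_n,\sigma_n)\to J(\mathbf y,\sigma)$. Therefore $\|\sigma_n-\sigma_d\|\to\|\sigma-\sigma_d\|$, and the controls converge strongly. □

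### 3.1 Problems with known solution

The following assumption covers Examples 5.3 and 5.4 of [13], on which the numerical hypothesis is based.

**Assumption 3.1.** The permeability is constant, $(\mathbf y_d,\sigma_d)\in\mathcal F$, and $\sigma_d$ is a finite linear combination of characteristic functions of Lipschitz subdomains of $\Omega$.

The pair $(\mathbf y_d,\sigma_d)$ then has zero cost. It is the unique solution of (P) and of the undiscretized penalized problem.

**Theorem 3.2.** *Under Assumption 3.1, for every mesh and every $\tau\geqslant1$, each optimal solution of $(\mathrm P_h^\tau)$ satisfies $\|\sigma_h-\Pi_h\sigma_d\|\leqslant C\tau h^2$ and*

$$\|\sigma_h-\sigma_d\|\leqslant C(h^{1/2}+\tau h^2),\qquad\|\mathbf y_h-\mathbf y_d\|_{\mathbf V}\leqslant C(h+\tau h^2).$$

*Proof.* Put $\tilde\sigma=\Pi_h\sigma_d$ and $\tilde{\mathbf y}=S_h(\tilde\sigma)$. We first show that

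$$\|\tilde{\mathbf y}-\mathbf y_d\|+h\|\tilde{\mathbf y}-\mathbf y_d\|_{\mathbf V}\leqslant Ch^2.\tag{3.4}$$

The $\mathbf V$-bound is contained in Lemma 3.2. By (3.1) and (3.3), applied to $\tilde\sigma$, we have $\|\tilde{\mathbf y}-S(\tilde\sigma)\|\leqslant Ch^2$. It remains to estimate $\mathbf E=S(\tilde\sigma)-\mathbf y_d$.

The function $\sigma_d-\tilde\sigma$ is supported in the $h$-neighborhood $\Sigma_h\subset\Omega$ of the interfaces. The trace inequality on translates of Lipschitz graphs gives $\|\varphi\|_{L^1(\Sigma_h)}\leqslant Ch\|\varphi\|_{W^{1,1}(\Omega)}$ for all $\varphi$. In particular, $|\Sigma_h|\leqslant Ch$ and $\|\sigma_d-\tilde\sigma\|\leqslant Ch^{1/2}$.

Let $\mathbf p\in\mathbf V$ solve $a_{\tilde\sigma}(\mathbf v,\mathbf p)=(\mathbf v,\mathbf E)$ for all $\mathbf v\in\mathbf V$. Then $\mathbf p=T(\mathbf E+\mathrm i\omega\tilde\sigma\mathbf p)$, so $\|\mathbf p\|_{\mathbf H^2}\leqslant C\|\mathbf E\|$. As $\sigma_d-\tilde\sigma$ has mean zero on every element,

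$$\|\mathbf E\|^2=\omega\Big|\int_\Omega(\sigma_d-\tilde\sigma)\,\mathbf y_d\cdot\overline{\mathbf p}\,\mathrm dx\Big|\leqslant Ch\|\nabla(\mathbf y_d\cdot\overline{\mathbf p})\|_{L^1(\Sigma_h)}\leqslant Ch^2\|\mathbf y_d\|_{\mathbf H^2}\|\mathbf p\|_{\mathbf H^2}.$$

This proves (3.4).

Now let $\sigma\in\mathcal U_h$, $\delta=\sigma-\tilde\sigma$, and $\mathbf z=S_h(\sigma)-\tilde{\mathbf y}$. Then $a_\sigma(\mathbf z,\mathbf v)=-\mathrm i\omega(\delta\tilde{\mathbf y},\mathbf v)$ on $\mathbf V_h$, so $\mathbf z=T_h\mathbf g$ with $\mathbf g=-\mathrm i\omega(\delta\tilde{\mathbf y}+\sigma\mathbf z)$. The inverse estimate $\|\delta\|_{L^\infty}\leqslant Ch^{-3/2}\|\delta\|$ and (3.4) give

$$\|\mathbf z\|_{\mathbf V}+\|\mathbf g\|\leqslant C\big(\|\delta\|\|\mathbf y_d\|_{L^\infty}+\|\delta\|_{L^\infty}\|\tilde{\mathbf y}-\mathbf y_d\|\big)\leqslant C\|\delta\|.\tag{3.5}$$

Since $(\delta,\tilde\sigma-\sigma_d)=0$ and $\operatorname{div}\mathbf y_d=0$, expanding the squares yields

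$$F_h(\sigma)-F_h(\tilde\sigma)\geqslant\varkappa\|\delta\|^2+2\operatorname{Re}(\tilde{\mathbf y}-\mathbf y_d,\mathbf z)+2\tau\operatorname{Re}(\operatorname{div}(\tilde{\mathbf y}-\mathbf y_d),\operatorname{div}T_h\mathbf g).$$

By (3.2), (3.4), and (3.5),

$$F_h(\sigma)-F_h(\tilde\sigma)\geqslant\varkappa\|\sigma-\tilde\sigma\|^2-C\tau h^2\|\sigma-\tilde\sigma\|\quad\forall\,\sigma\in\mathcal U_h.\tag{3.6}$$

For $\sigma=\sigma_h$ the left-hand side is nonpositive, so $\|\sigma_h-\tilde\sigma\|\leqslant C\tau h^2$. The other assertions follow from the triangle inequality, (3.4), and (3.5). □

**Remark 3.1.** The term $h^{1/2}$ bounds the best approximation error of $\sigma_d$. If the mesh resolves the interfaces, the control converges with order two for fixed $\tau$. A uniform dyadic mesh does so in [13, Example 5.3]. The order $1/2$ recorded there presumably reflects a different mesh or an interpolation of the data.

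## 4 Lower bounds

Let $R_h^0$ be the projection onto $\mathbf V_h$ with respect to $(\nabla\cdot,\nabla\cdot)$. It equals $R_h$ when $\mu=\hat c=1$, so duality gives

$$\|\mathbf u-R^0_h\mathbf u\|\leqslant Ch^2\|\mathbf u\|_{\mathbf H^2}\quad\forall\,\mathbf u\in\mathbf V\cap\mathbf H^2.\tag{4.1}$$

If $\mu$ is constant and $\operatorname{div}\mathbf u=0$, then (2.1) gives

$$(\nabla(R_h\mathbf u-R_h^0\mathbf u),\nabla\mathbf v)=(1-\mu\hat c)(\operatorname{div}R_h\mathbf u,\operatorname{div}\mathbf v)\quad\forall\,\mathbf v\in\mathbf V_h.$$

In this case, therefore,

$$\|\operatorname{div}(\mathbf u-R^0_h\mathbf u)\|\leqslant(1+|1-\mu\hat c|)\,\|\operatorname{div}R_h\mathbf u\|.\tag{4.2}$$

We use the local energy estimate of [11], in the form of [6, Theorem 3.4] with the nodal interpolant as comparison function. There are $L_0\geqslant16$ and $C$, depending only on $\rho$, with the following property. Let $B_r\subset\Omega$ be a ball of radius $r\geqslant L_0h$, let $u\in H^2(B_r)$, and let $u_h$ be continuous and piecewise linear. If $(\nabla(u-u_h),\nabla v)=0$ for all continuous piecewise linear $v$ supported in $B_r$, then, with concentric balls,

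$$\|\nabla(u-u_h)\|_{B_{r/2}}\leqslant C\big(h|u|_{H^2(B_r)}+r^{-1}\|u-u_h\|_{B_r}\big).\tag{4.3}$$

The lower bounds of this section rest on the solenoidal quadratic field

$$\mathbf P(x):=\zeta^2\,(1,\mathrm i,0)^T,\qquad\zeta:=x_1+\mathrm ix_2.$$

**Lemma 4.1.** *Let $B_r\subset\Omega$ have center $x_0$ and radius $r\geqslant L_0h$. Let $\mathbf u\in\mathbf V\cap\mathbf H^2$, $\mathbf E=\mathbf u-R_h^0\mathbf u$, and $\beta\in\mathbb C$. Then*

$$|\beta|\,h\,r^{3/2}\leqslant C\big(\|\operatorname{div}\mathbf E\|_{B_r}+h\,|\mathbf u-\beta\mathbf P(\cdot-x_0)|_{\mathbf H^2(B_r)}+r^{-1}\|\mathbf E\|_{B_r}\big)$$

*with $C$ depending only on $\rho$.*

*Proof.* Translate $x_0$ to the origin, put $\tilde{\mathbf u}=\mathbf u-\beta\mathbf P$, and denote the sum in parentheses by $\Lambda$. The functions $E_2-\mathrm iE_1$ and $E_3$ are local Galerkin errors for $u_2-\mathrm iu_1=\tilde u_2-\mathrm i\tilde u_1$ and $u_3=\tilde u_3$. By (4.3), their gradients are bounded by $C\Lambda$ in $L^2(B_{r/2})$. Since

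$$\operatorname{div}\mathbf E=(\partial_1+\mathrm i\partial_2)E_1+\partial_2(E_2-\mathrm iE_1)+\partial_3E_3$$

we obtain $\|(\partial_1+\mathrm i\partial_2)E_1\|_{B_{r/2}}\leqslant C\Lambda$.

Choose a cutoff function $\chi\in C_c^\infty(B_{r/2})$ with $\chi=1$ on $B_{r/4}$ and $|\nabla\chi|\leqslant C/r$. Plancherel's theorem gives

$$\|\partial_1E_1\|_{B_{r/4}}\leqslant\|\partial_1(\chi E_1)\|\leqslant\|(\partial_1+\mathrm i\partial_2)(\chi E_1)\|\leqslant C\Lambda.$$

On an element $K$, the function $\partial_1E_1$ differs from $2\beta\zeta+\partial_1\tilde u_1$ by a constant. Subtracting mean values, we find

$$\|\partial_1E_1\|_K\geqslant2|\beta|\,\|\zeta-\Pi_h\zeta\|_K-Ch|\tilde u_1|_{H^2(K)}.$$

Moreover, $\|\zeta-\Pi_h\zeta\|_K\geqslant ch|K|^{1/2}$, because $K$ contains a ball of radius $\rho h$. The elements contained in $B_{r/4}$ cover $B_{r/8}$. Summing the squares over these elements proves the lemma. □

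### 4.1 Constant permeability

We call $\mathbf w\in\mathbf V\setminus\{0\}$ a *mode* with eigenvalue $\lambda>0$ if $\operatorname{div}\mathbf w=0$ and $a(\mathbf w,\mathbf v)=\lambda(\mathbf w,\mathbf v)$ for all $\mathbf v\in\mathbf V$. We need a mode that is locally close to a multiple of $\mathbf P$.

**Example 4.1.** Let $\mu$ be constant, and define

$$g(s,t):=\tfrac15\sin(5\pi t)-\tfrac13\cos(4\pi s)\sin(3\pi t)$$

$$\Psi(x):=\big(g(x_1,x_2)+\mathrm i\,g(x_2,x_1)\big)\cos(\pi x_3),\qquad\mathbf w_1:=(\partial_2\Psi,-\partial_1\Psi,0)^T.$$

For odd $N\geqslant1$, put $\mathbf w_N(x):=\mathbf w_1(Nx)$. We have $\partial_sg=0$ at $s=\pm N/2$, $\partial_tg=0$ at $t=\pm N/2$, and $\cos(N\pi/2)=0$. Hence $\mathbf w_N\in\mathbf V$. Also $\operatorname{div}\mathbf w_N=0$, and $5^2=4^2+3^2$ gives $-\Delta\mathbf w_N=26\pi^2N^2\mathbf w_N$. Thus $\mathbf w_N$ is a mode with eigenvalue $26\pi^2N^2/\mu$.

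The Taylor series of $g$ begins with $\frac83\pi^3(3s^2t-t^3)$, and the next terms have degree five. Consequently,

$$\Psi=-\tfrac83\pi^3\mathrm i\,\zeta^3+O(|x|^5),\qquad\mathbf w_1=8\pi^3\mathbf P+O(|x|^4).\tag{4.4}$$

**Lemma 4.2.** *Let $\mu$ be constant. There is $c_0>0$ such that, for every odd $N$ and every mesh with $h\leqslant h_0(N)$,*

$$\|\operatorname{div}R_h\mathbf w_N\|\geqslant c_0N^{1/2}h.$$

*Proof.* Apply Lemma 4.1 with $x_0=0$, $\beta=8\pi^3N^2$, and $r=r_0/N$, where $r_0<1/2$. By (4.4), the second derivatives of $\mathbf w_N-\beta\mathbf P$ are bounded by $CN^4|x|^2$ on $B_r$. Together with (4.1) and (4.2), this gives

$$r_0^{3/2}N^{1/2}h\leqslant C\|\operatorname{div}R_h\mathbf w_N\|+Cr_0^{7/2}N^{1/2}h+C(N,r_0)h^2$$

with $C$ independent of $N$ and $r_0$. First fix $r_0$ small, and then take $h$ small. □

**Theorem 4.1.** *Let $\mu$ be constant, $0<s<\sigma_{\max}$, and $\lambda=26\pi^2/\mu$. Take*

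$$\sigma_d\equiv s,\qquad\mathbf y_d=\mathbf w_1,\qquad\mathbf j=(\lambda+\mathrm i\omega s)\mathbf w_1.$$

*There are $\tau_0,h_0>0$ such that, for every $\tau\geqslant\tau_0$ and every mesh with $h\leqslant h_0$, each optimal control of $(\mathrm P^\tau_h)$ satisfies*

$$c\min\{1,\tau h^2\}\leqslant\|\sigma_h-\sigma_d\|\leqslant C\min\{1,\tau h^2\}.$$

*Proof.* The data satisfy Assumption 3.1, so Theorem 3.2 and the control bounds give the upper estimate.

For a constant control $t\in[s,\sigma_{\max}]$, we have $S(t)=\gamma(t)\mathbf w_1$ with $\gamma(t)=(\lambda+\mathrm i\omega s)/(\lambda+\mathrm i\omega t)$. The remainder $\mathbf r(t):=S_h(t)-\gamma(t)R_h\mathbf w_1$ solves

$$a_t(\mathbf r(t),\mathbf v)=\mathrm i\omega t\gamma(t)(\mathbf w_1-R_h\mathbf w_1,\mathbf v)\quad\forall\,\mathbf v\in\mathbf V_h.$$

This equation, its $t$-derivative, and (3.1) give $\|\mathbf r(t)\|_{\mathbf V}+\|\mathbf r'(t)\|_{\mathbf V}\leqslant Ch^2$. Since $s>0$, we have $(|\gamma|^2)'\leqslant-c$ on $[s,\sigma_{\max}]$. By Lemma 4.2, for small $h$,

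$$\frac{\mathrm d}{\mathrm dt}\|\operatorname{div}S_h(t)\|^2=(|\gamma|^2)'(t)\,\|\operatorname{div}R_h\mathbf w_1\|^2+O(h^3)\leqslant-ch^2.$$

Furthermore, $\|S_h(t)-\mathbf w_1\|\leqslant C(t-s+h^2)$ and $\|\frac{\mathrm d}{\mathrm dt}S_h(t)\|\leqslant C$. For sufficiently large $\tau_0$, it follows that

$$\frac{\mathrm d}{\mathrm dt}F_h(t)\leqslant C_1(t-s)-2c_1\tau h^2$$

with constants $c_1,C_1>0$. Choose $t=s+\min\{c_1\tau h^2/C_1,\ \sigma_{\max}-s\}$ and integrate. With (3.6), we obtain

$$-C\tau h^2\|\sigma_h-s\|\leqslant F_h(\sigma_h)-F_h(s)\leqslant F_h(t)-F_h(s)\leqslant-c_1\tau h^2(t-s).$$

This is the lower estimate. □

We now turn to the original problem of [13], in which $\sigma_d=0$. The next result holds for variable $\mu$ as well.

**Proposition 4.1.** *Consider a scheme and a mode $\mathbf w$ with $\|\mathbf w\|=1$ and eigenvalue $\lambda$. Put $d_n:=\|\operatorname{div}R_n\mathbf w\|$. Suppose that, for some $c>0$ and infinitely many $n$,*

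$$d_n\geqslant c\,\eta_n,\qquad\tau_nd_n^2\geqslant2.\tag{4.5}$$

*Take $\sigma_d=0$, $\mathbf y_d=A\mathbf w$, and $\mathbf j=A\lambda\mathbf w$ with sufficiently large $A>0$. Then $(\mathbf y_d,0)$ is the unique solution of* (P)*, but every sequence of discrete optimal solutions satisfies*

$$\limsup_{n\to\infty}\|\mathbf y_n-\mathbf y_d\|>0,\qquad\limsup_{n\to\infty}\int_\Omega\sigma_n\,\mathrm dx>0.\tag{4.6}$$

*Proof.* The pair $(\mathbf y_d,0)$ is feasible and has zero cost. Put

$$\gamma:=\frac\lambda{\lambda+\mathrm i\omega\sigma_{\max}},\qquad b:=|1-\gamma|^2=1-|\gamma|^2>0$$

and choose $A$ with $bA^2>\varkappa\sigma_{\max}^2$. We consider only indices satisfying (4.5).

Suppose that $\mathbf y_n\to\mathbf y_d$ in $\mathbf L^2$. Testing the discrete state equation with $\mathbf y_n$ gives

$$\omega\int_\Omega\sigma_n|\mathbf y_n|^2\,\mathrm dx=\operatorname{Im}(\mathbf j,\mathbf y_n)\to\operatorname{Im}(\mathbf j,\mathbf y_d)=0.$$

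Hence $\mathbf g_n:=-\mathrm i\omega\sigma_n\mathbf y_n\to0$ in $\mathbf L^2$. We have $\mathbf y_n=AR_n\mathbf w+T_n\mathbf g_n$. By (3.1) and (3.2) with $\mathbf u=R_n\mathbf w-\mathbf w$,

$$\|\operatorname{div}\mathbf y_n\|^2\geqslant A^2d_n^2-C\eta_n^2\|\mathbf g_n\|=(1-o(1))A^2d_n^2.$$

On the other hand, $S(\sigma_{\max})=\gamma A\mathbf w$, so (3.3) gives

$$\|\operatorname{div}S_n(\sigma_{\max})\|^2=(1-b+o(1))A^2d_n^2.$$

The inequality $F_n(\sigma_n)\leqslant F_n(\sigma_{\max})$ now implies

$$(b-o(1))A^2\tau_nd_n^2\leqslant bA^2+\varkappa\sigma_{\max}^2+o(1).$$

This contradicts $\tau_nd_n^2\geqslant2$ and the choice of $A$. Finally, $\int_\Omega\sigma_n\,\mathrm dx\to0$ would imply $\sigma_n\to0$ in $L^2(\Omega)$, and then $\mathbf y_n\to\mathbf y_d$ by Lemma 3.2. □

**Theorem 4.2.** *Let $\mu$ be constant. A scheme converges for all feasible data if and only if $\tau_nh_n^2\to0$. If this condition fails, there are trigonometric polynomials $\mathbf j,\mathbf y_d$ such that* (P) *with $\sigma_d=0$ has the unique solution $(\mathbf y_d,0)$ and* (4.6) *holds.*

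*Proof.* Sufficiency follows from Theorem 3.1 and $\eta_n\leqslant Ch_n$. Conversely, suppose that $\tau_nh_n^2\geqslant\theta>0$ for infinitely many $n$. The norms $\|\mathbf w_N\|$ are bounded independently of $N$. We can therefore fix an odd $N$ with $c_0^2N\theta\geqslant2\|\mathbf w_N\|^2$. By Lemma 4.2, the mode $\mathbf w_N/\|\mathbf w_N\|$ satisfies (4.5). □

### 4.2 Continuous permeability

For each fixed $\mu$, Theorem 3.1 provides a convergent scheme. No scheme serves all continuous $\mu$, even those close to a constant.

**Theorem 4.3.** *For every scheme and every $\varepsilon>0$, there are a positive $\mu\in C(\overline\Omega)$ with $\|\mu^{-1}-1\|_{L^\infty}\leqslant\varepsilon$ and solenoidal $\mathbf j,\mathbf y_d\in\mathbf V$ such that* (P) *with $\sigma_d=0$ has the unique solution $(\mathbf y_d,0)$ and* (4.6) *holds.*

*Proof.* We may decrease $\varepsilon$, and we assume $\varepsilon\leqslant1/2$. A superscript indicates the dependence on $\nu=\mu^{-1}$. For $1/2\leqslant\nu,\nu'\leqslant2$, coercivity gives

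$$\|T^\nu-T^{\nu'}\|_{\mathbf L^2\to\mathbf V}+\|T_h^\nu-T_h^{\nu'}\|_{\mathbf L^2\to\mathbf V}\leqslant C\|\nu-\nu'\|_{L^\infty}.\tag{4.7}$$

Let $\Omega_0=(-\frac14,\frac14)^3$. Take $\chi\in C_c^\infty(\Omega)$ equal to one on $\Omega_0$, and put

$$\mathbf y_0:=\operatorname{\mathbf{curl}}(-\tfrac12\chi x_1^2\mathbf e_3),\qquad\mathbf f_0:=\operatorname{\mathbf{curl}}\operatorname{\mathbf{curl}}\mathbf y_0.$$

Then $\operatorname{div}\mathbf f_0=0$, $T^1\mathbf f_0=\mathbf y_0$, and $\operatorname{\mathbf{curl}}\mathbf y_0=\mathbf e_3$ on $\Omega_0$.

*Step 1.* We show that, on every sufficiently fine mesh, there are a real $m_h\in C_c^\infty(\Omega_0)$ with $|m_h|\leqslant1$ and a field $\mathbf z_h\in\mathbf V_h$ such that

$$a^1(\mathbf z_h,\mathbf v)=(m_h\operatorname{\mathbf{curl}}\mathbf y_0,\operatorname{\mathbf{curl}}\mathbf v)\quad\forall\,\mathbf v\in\mathbf V_h,\qquad\|\operatorname{div}\mathbf z_h\|\geqslant c_2\tag{4.8}$$

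where $c_2>0$ is independent of the mesh.

Fix $\Phi\in C_c^\infty(\{|x|<2\})$ with $\Phi=-\mathrm i\zeta^3/3$ on the unit ball. There, $\operatorname{\mathbf{curl}}(\Phi\mathbf e_3)=\mathbf P$. Let $L\geqslant L_0$ and $r=Lh\leqslant1/16$. Choose at least $cr^{-3}$ disjoint balls of radius $2r$ in $\Omega_0$. Summing over their centers $x_0$, set

$$\varphi(x):=\sum_{x_0}r^2\Phi\Big(\frac{x-x_0}r\Big),\qquad\mathbf u:=\operatorname{\mathbf{curl}}(\varphi\mathbf e_3).$$

Then $|\Delta\varphi|\leqslant C_2$ and $\|\mathbf u\|_{\mathbf H^2}\leqslant C/r$. On the ball of radius $r$ about each center, $\mathbf u=r^{-1}\mathbf P(\cdot-x_0)$. Apply Lemma 4.1 on these balls and sum the squares. By (4.1) and (4.2),

$$L^{-2}\leqslant C\big(\|\operatorname{div}R^1_h\mathbf u\|^2+L^{-4}\big)$$

with $C$ independent of $L$. Fixing $L$ large gives $\|\operatorname{div}R_h^1\mathbf u\|\geqslant c$. By linearity, this remains true with half the constant after replacing $\varphi$ by one of $\operatorname{Re}\varphi$ and $\operatorname{Im}\varphi$. We make this replacement.

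Since $\operatorname{\mathbf{curl}}\mathbf u=\nabla\partial_3\varphi-\Delta\varphi\,\mathbf e_3$ and $\operatorname{div}\mathbf u=0$, we have $a^1(\mathbf u,\mathbf v)=-(\Delta\varphi\,\mathbf e_3,\operatorname{\mathbf{curl}}\mathbf v)$. Thus $m_h=-\Delta\varphi/C_2$ and $\mathbf z_h=R^1_h\mathbf u/C_2$ satisfy (4.8).

*Step 2.* Let $t>0$, and suppose that $\nu$ and $\nu'=\nu+tm_h$ both differ from $1$ by at most $\varepsilon$. Put $\mathbf y'=T_h^{\nu'}\mathbf f_0$ and $\mathbf z=t^{-1}(T_h^\nu\mathbf f_0-\mathbf y')$. Then $a^\nu(\mathbf z,\mathbf v)=(m_h\operatorname{\mathbf{curl}}\mathbf y',\operatorname{\mathbf{curl}}\mathbf v)$ on $\mathbf V_h$, and hence

$$a^1(\mathbf z-\mathbf z_h,\mathbf v)=((1-\nu)\operatorname{\mathbf{curl}}\mathbf z,\operatorname{\mathbf{curl}}\mathbf v)+(m_h\operatorname{\mathbf{curl}}(\mathbf y'-\mathbf y_0),\operatorname{\mathbf{curl}}\mathbf v).$$

By (4.7), $\|\mathbf z\|_{\mathbf V}\leqslant C$ and $\|\mathbf y'-\mathbf y_0\|_{\mathbf V}\leqslant C(\varepsilon+h)$. It follows that $\|\mathbf z-\mathbf z_h\|_{\mathbf V}\leqslant C(\varepsilon+h)$. If $\varepsilon$ and $h$ are below a threshold independent of $\nu$ and $t$, we conclude that

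$$\|\operatorname{div}(T_h^\nu-T_h^{\nu'})\mathbf f_0\|\geqslant c_2t/2.\tag{4.9}$$

*Step 3.* Put $\varepsilon_k=2^{-k^2}\varepsilon$ for $k\geqslant1$. Then $\sum_k\varepsilon_k\leqslant\varepsilon$ and $\sum_{l>k}\varepsilon_l=o(\varepsilon_k)$. Starting from $\nu_0=1$, choose $n_1<n_2<\cdots$ so large that Steps 1 and 2 apply and

$$\eta_{n_k}^{\nu_{k-1}}\leqslant\varepsilon_k^2,\qquad\tau_{n_k}\geqslant\varepsilon_k^{-3}.$$

After choosing $n_k$, set $\nu_k=\nu_{k-1}+\varepsilon_km_{n_k}$. The functions $\nu_k$ converge uniformly to a continuous $\nu$ with $|\nu-1|\leqslant\varepsilon$. Set $\mu=1/\nu$. By (4.7),

$$\eta_{n_k}^\nu\leqslant C\varepsilon_k.\tag{4.10}$$

Since $\operatorname{div}T^{\nu_{k-1}}\mathbf f_0=0$, we have $\|\operatorname{div}T_{n_k}^{\nu_{k-1}}\mathbf f_0\|\leqslant C\varepsilon_k^2$. Hence (4.7) and (4.9) give

$$\|\operatorname{div}T_{n_k}^\nu\mathbf f_0\|\geqslant(c_2/2-o(1))\,\varepsilon_k.\tag{4.11}$$

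Let $\mathbf X=\{\mathbf f\in\mathbf L^2\mid\operatorname{div}\mathbf f=0\}$. By Lemma 3.1, $T^\nu$ maps $\mathbf X$ into itself. It is compact, self-adjoint, and positive definite, so the modes span a dense subspace of $\mathbf X$. By (4.10), the operators $\varepsilon_k^{-1}\operatorname{div}T^\nu_{n_k}:\mathbf X\to L^2$ are uniformly bounded. If they tended to zero on every mode, they would tend to zero on $\mathbf f_0$, contrary to (4.11).

Thus some normalized mode $\mathbf w$, with eigenvalue $\lambda$, satisfies

$$d_{n_k}=\lambda\|\operatorname{div}T_{n_k}^\nu\mathbf w\|\geqslant c\,\varepsilon_k$$

for infinitely many $k$. Together with (4.10) and $\tau_{n_k}\geqslant\varepsilon_k^{-3}$, this gives (4.5). Proposition 4.1 completes the proof. □

## 5 The limit problem on Kuhn meshes

In this section, $\mu$ is constant, and $h$ denotes the edge length of a uniform partition of $\Omega$ into cubes $\xi+[0,h]^3$. The Kuhn mesh divides each cube into six tetrahedra

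$$K_p(\xi):=\{\xi+ht\mid1\geqslant t_{p(1)}\geqslant t_{p(2)}\geqslant t_{p(3)}\geqslant0\}$$

indexed by the permutations $p$ of $\{1,2,3\}$. Write $k\prec l$ if $k$ precedes $l$ in the list $p(1),p(2),p(3)$. For $\mathbf y\in\mathbf H^2$, define

$$q_p(\mathbf y):=\frac12\sum_{k\prec l}\partial_k\partial_l(y_l-y_k),\qquad Q(\mathbf y):=\frac16\sum_p\|q_p(\mathbf y)\|^2.$$

With $b_{p,l}:=\sum_{k:\,k\prec l}\mathbf e_k$, we have

$$q_p(\mathbf y)=\sum_lb_{p,l}\cdot\nabla\partial_ly_l-\frac12\sum_{k\neq l}\partial_k\partial_ly_l,\qquad\sum_pq_p(\mathbf y)=0.\tag{5.1}$$

Let $D_l$ be the forward difference quotient with step $h\mathbf e_l$. Every continuous piecewise linear field satisfies

$$\operatorname{div}\mathbf v=\sum_lD_lv_l(\xi+hb_{p,l})\quad\text{on }K_p(\xi).\tag{5.2}$$

**Lemma 5.1.** *Let $\mathbf y\in\mathbf V\cap\mathbf H^2$ be solenoidal. If $\mathbf v_h\in\mathbf V_h$ and $\mathbf v_h\to\mathbf y$ in $\mathbf V$, then*

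$$\liminf_{h\to0}h^{-2}\|\operatorname{div}\mathbf v_h\|^2\geqslant Q(\mathbf y)=\lim_{h\to0}h^{-2}\|\operatorname{div}R_h\mathbf y\|^2.$$

*Proof.* Take $\psi_p\in C_c^\infty(\Omega)$ with $\sum_p\psi_p=0$, and let $\psi^h$ equal $\psi_p(\xi)$ on $K_p(\xi)$. For small $h$, (5.2) and a shift of the summation index give

$$h^{-1}(\operatorname{div}\mathbf v_h,\psi^h)=\frac{h^3}6\sum_{\xi,l}D_lv_{h,l}(\xi)\;h^{-1}\sum_p\overline{\psi_p(\xi-hb_{p,l})}.$$

The number $D_lv_{h,l}(\xi)$ is the value of $\partial_lv_{h,l}$ on a tetrahedron $K_p(\xi)$ with $p(1)=l$. The cubewise constant function with these values therefore tends to $\partial_ly_l$ in $L^2$. By Taylor expansion of $\psi_p$, integration by parts, and (5.1), the right-hand side tends to $\frac16\sum_p(q_p(\mathbf y),\psi_p)$. Also $\|\psi^h\|^2\to\frac16\sum_p\|\psi_p\|^2$. The asserted inequality follows from the Cauchy–Schwarz inequality on letting $\psi_p\to q_p(\mathbf y)$ in $L^2$.

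Let $M_h$ denote averaging over the small cubes. For arbitrary $\mathbf u\in\mathbf H^2$, define

$$G_h\mathbf u:=h^{-1}(\operatorname{div}I_h\mathbf u-M_h\operatorname{div}\mathbf u)-M_hq_p(\mathbf u)\quad\text{on }K_p(\xi).$$

The operators $G_h:\mathbf H^2\to L^2$ are uniformly bounded and act cube by cube. They vanish on quadratic fields by (5.1) and (5.2). Hence $G_h\mathbf u\to0$ for smooth $\mathbf u$, and by density for all $\mathbf u$. It follows that $h^{-2}\|\operatorname{div}I_h\mathbf y\|^2\to Q(\mathbf y)$.

It remains to prove $\|R_h\mathbf y-I_h\mathbf y\|_{\mathbf V}=o(h)$, for which we use the symmetry argument of [4]. By coercivity, it suffices to show for scalar $u\in H^2(\Omega)$ that

$$|(\partial_k(u-I_hu),\partial_lv)|\leqslant o(h)\|\nabla v\|$$

uniformly over continuous piecewise linear $v$. By density and the interpolation estimate, we may assume that $u$ is smooth.

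Each tetrahedron has exactly one edge parallel to $\mathbf e_l$, and $\partial_lv$ is constant on the patch of tetrahedra sharing that edge. If the edge is not contained in $\Gamma$, the patch is symmetric about its midpoint. For quadratic $u$, the function $u-I_hu$ is even about this point, so its gradient has mean zero on the patch. For smooth $u$, the mean is therefore $O(h^2)$. The remaining patches have total volume $O(h)$ and contribute $O(h^{3/2})\|\nabla v\|$. □

**Theorem 5.1.** *Let $\mu$ be constant and the data feasible. Consider a scheme on Kuhn meshes with $\tau_nh_n^2\to\theta\in[0,\infty]$. Every sequence of discrete optimal solutions has a subsequence with $\mathbf y_n\to\mathbf y$ in $\mathbf V$ and $\sigma_n\rightharpoonup\sigma$ in $L^2(\Omega)$. Every such limit belongs to $\mathcal F$. If $\theta<\infty$, the controls of the subsequence converge strongly, and the limit solves*

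$$\min_{(\mathbf y,\sigma)\in\mathcal F}\ J(\mathbf y,\sigma)+\frac\theta2Q(\mathbf y).\tag{5.3}$$

*If $\theta=\infty$, the limit minimizes $Q(\mathbf y)$ over $\mathcal F$.*

*Proof.* The subsequence exists by Lemma 3.2, and $\mathbf y=S(\sigma)\in\mathbf H^2$. Let $(\mathbf y',\sigma')\in\mathcal F$. Since $\Pi_n\sigma'\to\sigma'$ in $L^3$, (3.3) gives $\|S_n(\Pi_n\sigma')-R_n\mathbf y'\|_{\mathbf V}=o(h_n)$. Optimality and Lemma 5.1 yield

$$J(\mathbf y_n,\sigma_n)+\frac{\tau_n}2\|\operatorname{div}\mathbf y_n\|^2\leqslant J(\mathbf y',\sigma')+o(1)+\frac{\tau_nh_n^2}2\big(Q(\mathbf y')+o(1)\big).\tag{5.4}$$

Dividing by $\tau_n$ shows that $\operatorname{div}\mathbf y=0$.

If $\theta=\infty$, divide (5.4) by $\tau_nh_n^2$. Lemma 5.1 then gives $Q(\mathbf y)\leqslant Q(\mathbf y')$.

If $\theta<\infty$, Lemma 5.1 and weak lower semicontinuity show that $(\mathbf y,\sigma)$ solves (5.3). Taking $(\mathbf y',\sigma')=(\mathbf y,\sigma)$ in (5.4) gives $\limsup J(\mathbf y_n,\sigma_n)\leqslant J(\mathbf y,\sigma)$. Strong convergence follows as in Theorem 3.1. □

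**Remark 5.1.** In Examples 5.1–5.4 of [13], the $k$th component of the target is independent of $x_k$, so $Q(\mathbf y_d)=0$. For Examples 5.3 and 5.4, problem (5.3) therefore has the same unique solution as (P) for every finite $\theta$. On Kuhn meshes, these two tests converge even when $\tau h^2$ tends to a positive number, so they do not reveal the threshold of Theorem 4.2.
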